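# The Cost of Learning the Threshold in Linear Distance Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear distance metric learning fits a positive semi-definite matrix and a threshold to pairs of points labeled Close or Far. Alishahi, Little and Phillips showed that, given enough samples, the maximum likelihood fit can be truncated to low rank with little loss. We determine how many samples this takes for Gaussian data in $\mathbb R^d$, Logistic noise, and a ground truth of fixed rank. From $N\gg d^2$ pairs the fit has excess risk asymptotic to $d^2/(8N)$, but it overestimates the threshold by an explicit multiple of $\sqrt{d^3/N}$. As a result, truncation to the true rank succeeds only when $N\gg d^3$, and its excess risk is then asymptotic to $\frac{2}{9\pi^2}d^3/N$. For $d^2\ll N\ll d^3$ the truncated model labels almost every pair Close. If the threshold is known, the same program attains the minimax rate $d/N$. We show that adding $\sqrt{d/N}$ times the threshold to the objective restores this rate, and we find the exact penalty at which the transition occurs.

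## 1 Introduction

Linear distance metric learning (DML) looks for a positive semi-definite (p.s.d.) matrix $M$ such that the squared Mahalanobis distance $\|x-y\|_M^2=(x-y)^\top M(x-y)$ agrees with judgments of similarity. When each judgment says only Close or Far, a threshold $\tau$ separating the two is learned along with $M$. A matrix of rank $k$ also gives a linear map into $\mathbb R^k$, so low rank is desirable.

Guillaumin et al. (2009) fit $(M,\tau)$ by minimizing a Logistic loss. Alishahi, Little and Phillips (2023), henceforth ALP, gave a statistical analysis of this estimator. They proved that it recovers the true parameters, with a sample bound exponential in the dimension $d$. They also bounded the loss of a dimensionality reduction scheme, which sets the small eigenvalues of the learned matrix to zero and keeps the learned threshold.

We ask how far these guarantees can be improved. There is reason to hope for a bound linear in $d$, because in phase retrieval and related problems the p.s.d. constraint adapts to low rank without any regularizer (Candès and Li, 2014; Demanet and Hand, 2014; Slawski et al., 2015). We show that the answer for this scheme is $d^3$, even on isotropic Gaussian data. The whole gap comes from the single parameter $\tau$.

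### 1.1 Formulation

We observe $N$ i.i.d. differences $z_i=x_i-y_i\in\mathbb R^d$ with labels $\ell_i\in\{-1,+1\}$, where $+1$ means Far. With $\sigma(x)=1/(1+e^{-x})$, the empirical risk is
$$R_N(M,\tau)=-\frac1N\sum_{i=1}^N\log\sigma\big(\ell_i(\|z_i\|_M^2-\tau)\big).$$
Its expectation is $R$. The excess risk over the ground truth is $\mathcal E(M,\tau)=R(M,\tau)-R(M^*,\tau^*)$. We study the solutions $(\hat M,\hat\tau)$ of
$$\min_{M\succeq0,\ 0\le\tau\le B}\ R_N(M,\tau)+\lambda\tau. \tag{1}$$
The estimator of ALP has $\lambda=0$. They state it with $B=\infty$ and analyze it with finite $B$, and we treat both. The truncation $\hat M_k$ keeps the $k$ largest eigenvalues of $\hat M$.

### 1.2 Core Results

Let the data be Gaussian, the noise Logistic, and the rank $r$ of $M^*$ fixed. Put $J=\mathbb E\,\sigma'(\|z\|_{M^*}^2-\tau^*)$ and
$$b=\frac{2}{3\pi}\sqrt{\frac{d^3}{JN}}.$$

- **The threshold is biased.** Let $B=\infty$ and $\lambda=0$. Problem (1) has no solution when $N\le c_0d^2$. When $N\gg d^2$, we have $\mathcal E(\hat M,\hat\tau)\sim d^2/(8N)$ but $\hat\tau-\tau^*\sim b$ (Theorems 5 and 7).
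- **Truncation needs $d^3$ samples.** For $d^2\ll N\ll d^3$, the excess risk of $(\hat M_r,\hat\tau)$ tends to infinity. For $N\gg d^3$ it is asymptotic to $\frac2{9\pi^2}d^3/N$, whatever the ground truth. The same orders hold for truncation to rank $\alpha d$ with any $\alpha<1/2$ (Theorem 8).
- **An upper bound on the threshold does not remove this cost.** For fixed $B>\tau^*$, the untruncated fit is consistent once $N\gg d$. Yet $\hat\tau$ equals $B$ throughout $d\ll N\ll d^3$, and truncation again needs $N\gg d^3$ (Theorem 9).
- **A linear penalty removes it.** If $B=\tau^*$, or if $\lambda=\sqrt{d/N}$, every truncation to rank at least $r$ has the minimax excess risk $O(d/N)$ once $N\gg d$. The critical penalty is exactly $2\sqrt{Jd/N}$ (Theorem 10).

### 1.3 Why the Threshold Drifts

The mean of $\|z\|_M^2-\tau$ is $\operatorname{tr}M-\tau$, and the labels determine this mean accurately. If $\tau$ is known, they therefore determine $\operatorname{tr}M$. This is the nuclear norm of a p.s.d. matrix, so the fit is implicitly regularized.

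If $\tau$ is free, the trace is free too. On the kernel of $M^*$, the fit then copies the positive part of a noise matrix. This creates about $d/2$ spurious eigenvalues of order $\sqrt{d/N}$, and the threshold rises by their sum to compensate. Truncation deletes these eigenvalues and leaves the compensation in place.

### 1.4 Outline

Section 2 gives the model, and Section 3 states the probabilistic tools, which are proved in the appendices. Section 4 proves the main theorems. Section 5 compares them with earlier work, and Section 6 discusses limitations.

## 2 Model and Basic Observations

### 2.1 Data and Model Assumptions

Fix $r\ge1$, a positive definite $r\times r$ matrix $\Lambda$, and $\tau^*>0$. None of these depends on $d$. We assume
$$z\sim\mathcal N(0,I_d), \tag{Data Assumption}$$
$$M^*=\Lambda\oplus0,\qquad \tau^*\le B\le\infty, \tag{Model Assumption}$$
$$P(\ell=1\mid z)=\sigma(s^*(z)),\qquad s^*(z)=\|z\|^2_{M^*}-\tau^*. \tag{Label Assumption}$$
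By rotation invariance, the block form of $M^*$ loses no generality. Section 4.6 covers other covariances and bounded support.

Write $z=(u,v)$ with $u\in\mathbb R^r$, $v\in\mathbb R^m$ and $m=d-r$. The weight $w=\sigma'(s^*)$ depends only on $u$, and $J=\mathbb Ew$ lies in $(0,1/4)$. Set
$$\delta=\sqrt{d/N},\qquad \varepsilon=d/\sqrt N,\qquad \lambda=\kappa\sqrt J\,\delta,$$
where $\kappa\ge0$ is fixed. Note that $b$ has order $d\delta=\sqrt d\,\varepsilon$.

All limits are as $d\to\infty$ with $N=N(d)$. We write $a\gg a'$ if $a/a'\to\infty$, and $a\sim a'$ if $a/a'\to1$ in probability. "W.h.p." means with probability tending to one. Positive constants $c,C$ may depend on $\Lambda,\tau^*,\kappa$ and a finite $B$. Statements about $(\hat M,\hat\tau)$ hold for all solutions simultaneously.

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The positive part of a symmetric matrix $X$ is $X_+$, and $P_N$ denotes the sample average.

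### 2.2 Perturbations and Convexity

For symmetric $H$, let $q_H(z)=z^\top Hz-\operatorname{tr}H$. We identify the model $(M^*+\Delta,\tau^*+t)$ with the *perturbation*
$$g(z)=z^\top\Delta z-t=q_\Delta(z)+\mu,\qquad \mu=\operatorname{tr}\Delta-t.$$
Its $L^2$ norm satisfies $\|g\|^2=2\|\Delta\|_F^2+\mu^2$. Gaussian hypercontractivity gives $\mathbb Eg^4\le81\|g\|^4$. The perturbations of $(\hat M,\hat\tau)$ and $(\hat M_k,\hat\tau)$ are denoted $\hat g$ and $\hat g_k$.

Let $\psi(s)=\log(1+e^s)$ and
$$\phi_z(x)=\psi(s^*(z)+x)-\psi(s^*(z))-\sigma(s^*(z))\,x.$$
Since $0\le\psi'\le1$, $0\le\psi''\le1/4$ and $|\psi'''|\le1$,
$$0\le\phi_z(x)\le \frac{x^2}8,\quad |\phi_z'(x)|\le\min\Big\{1,\frac{|x|}4\Big\},\quad \phi_z'(x)^2\le\frac{\phi_z(x)}2,\quad \Big|\phi_z(x)-\frac{wx^2}2\Big|\le|x|^3. \tag{2}$$
Define
$$D(g)=\mathbb E\,\phi_z(g(z)),\qquad D_N(g)=P_N\phi_z(g(z)),\qquad Q(g)=\mathbb E\,wg^2.$$
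Then $D(g)$ is the excess risk of the model $g$.

The residuals $\xi_i=(1+\ell_i)/2-\sigma(s^*(z_i))$ satisfy $|\xi_i|\le1$, $\mathbb E[\xi_i\mid z_i]=0$ and $\mathbb E\xi_i^2=J$. Put
$$S=P_N\,\xi(zz^\top-I),\qquad\bar\xi=P_N\,\xi.$$
The objective of (1), minus its value at the ground truth, is the convex function
$$G(g)=D_N(g)-L(g),\qquad L(g)=\langle S-\lambda I,\Delta\rangle+(\bar\xi+\lambda)\mu.$$

**Observation 1.** *If $G(g)>0$ for every feasible $g$ with $\|g\|=\rho$, then (1) has a solution, and every solution has $\|\hat g\|<\rho$.*

This holds because the feasible set is closed and convex, it contains $0$, and $G(0)=0$.

Let $H$ be the lower right $m\times m$ block of $\Delta$, padded with zeros when needed, and write $g=q_H+h$. Feasibility implies $H\succeq0$. The matrix $\Delta-H$ of $h$ has rank at most $2r$. For fixed $u$, the function $h$ is affine in $v$, and $q_H$ is orthogonal to all such functions. Hence
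$$\|g\|^2=2\|H\|_F^2+\|h\|^2,\qquad Q(g)=2J\|H\|_F^2+Q(h). \tag{3}$$

**Lemma 1.**

1. *$c\|g\|^2\le Q(g)\le\|g\|^2$ and $|D(g)-Q(g)/2|\le C\|g\|^3$.*
2. *$D(g)\ge c\min\{\|g\|^2,\|g\|\}$.*
3. *If $a=a(d)>0$ and $\|g+a\|=o_P(a)$, then $D(g)\sim\mathcal E(M^*,\tau^*+a)$. The right side is asymptotic to $Ja^2/2$ if $a\to0$, and to $P(\ell=1)\,a$ if $a\to\infty$.*

*Proof.* The Paley–Zygmund inequality gives $P(|g|\ge\|g\|/2)\ge1/144$. Choose $w_0>0$ with $P(w<w_0)\le1/288$. Then $Q(g)\ge w_0\|g\|^2/1152$. The rest of part 1 follows from (2) and the fourth moment bound.

Part 1 gives part 2 on a ball of small constant radius. Convexity along rays extends it outside that ball.

For part 3, note that $\mathcal E(M^*,\tau^*+a)=D(-a)$. By (2),
$$|D(g)-D(-a)|\le\min\big\{\|g+a\|,\ a\|g+a\|+\|g+a\|^2\big\}=o_P(\min\{a,a^2\}).$$
By part 2 this is $o_P(D(-a))$. The limit as $a\to0$ follows from part 1. As $a\to\infty$, the ratio $\phi_z(-a)/a$ tends boundedly to $\sigma(s^*(z))$. ∎

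## 3 The Noise Matrix and the Empirical Loss

Let $X$ be the lower right $m\times m$ block of $S/(\sqrt J\,\delta)$. Let $f_{\rm sc}(x)=\sqrt{4-x^2}/(2\pi)$ be the semicircle density on $[-2,2]$. The next lemma, proved in Appendix A, says that $X$ behaves like a Wigner matrix.

**Lemma 2.** *Let $N\gg d$.*

1. *W.h.p. $\|S\|_2+|\bar\xi|\le C\delta$. In particular, $\|X\|_2\le C$.*
2. *For every continuous $f$, we have $\frac1m\operatorname{tr}f(X)\to\int f f_{\rm sc}$ in probability.*
3. *The largest eigenvalue of $X$ is at most $2+o_P(1)$.*

Since $\Delta-H$ has rank at most $2r$, part 1 shows that w.h.p., for all $g$,
$$\big|L(g)-\sqrt J\,\delta\,\langle X-\kappa I,H\rangle\big|\le C\delta\|h\|. \tag{4}$$

We also need to compare $D_N$ with $D$. A uniform two-sided comparison is costly, since a rank-one perturbation can align with a single sample. It is enough to have a lower bound everywhere and an upper bound on matrices of small spectral norm. Both are proved in Appendix B.

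**Lemma 3.** *Let $\rho=\rho(d)>0$, and let $\mathcal G$ be a deterministic set of perturbations with $\|g\|\le\rho$. Suppose either that $N\gg d^2$, or that $N\gg d$ and $\sup_{\mathcal G}\|\Delta\|_*=O(\rho)$. Then $D_N(g)\ge D(g)-o_P(\rho^2)$ uniformly on $\mathcal G$.*

**Lemma 4.** *Let $A$ be a constant.*

1. *$\sup_{\|H\|_2\le A}P_Nq_H^2=O_P(d+d^3/N)$.*
2. *If $N\gg d^2$, then $D_N(q_H)\le D(q_H)+o_P(\varepsilon^2)$ uniformly over $\|H\|_2\le A\delta$.*

## 4 Existence, Approximation, and Dimensionality Reduction

### 4.1 When Does Problem (1) Have a Solution?

We use the ellipsoid fitting theorem (Hsieh et al., 2023; Tulsiani and Wu, 2023; Bandeira et al., 2023). It gives an absolute constant $c_0>0$ such that, for $N\le c_0d^2$ independent standard Gaussian vectors, w.h.p. some $M\succeq0$ satisfies $\|z_i\|_M^2=1$ for all $i$.

**Theorem 5.** *If $B=\infty$, $\lambda=0$ and $N\le c_0d^2$, then w.h.p. Problem (1) has no solution.*

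*Proof.* Condition on the directions $e_i=z_i/\|z_i\|$. The set $\mathcal K=\{(e_i^\top Me_i)_{i\le N}:M\succeq0\}$ is convex, so its boundary has measure zero. The vector $(\|z_i\|^{-2})_{i\le N}$ has a conditional density and lies in $\mathcal K$ w.h.p. It therefore lies in the interior of $\mathcal K$ w.h.p.

On that event there are $\eta>0$ and $M\succeq0$ with $\|z_i\|_M^2=1+\eta\ell_i$ for all $i$. Then $R_N(aM,a)=\log(1+e^{-a\eta})\to0$ as $a\to\infty$, whereas $R_N$ is positive everywhere. ∎

### 4.2 How Well is $\tau^*$ Approximated?

Once $N\gg d^2$, the solution can be described explicitly.

**Lemma 6.** *Let $N\gg d^2$. W.h.p. Problem (1) has a solution, and $\|\hat g\|\le C\varepsilon$. If $B=\infty$, then*
$$\|\hat g-q_{H_0}\|=o_P(\varepsilon),\qquad\text{where }H_0=\frac{\delta}{2\sqrt J}(X-\kappa I)_+.$$

*Proof.* W.h.p. $\|X-\kappa I\|_F\le C\sqrt d$, so (4) gives $|L(g)|\le C\varepsilon\|g\|$. Let $\rho=A\varepsilon$ for a constant $A$. By Lemmas 1 and 3, uniformly over $\|g\|\le\rho$,
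$$G(g)\ge Q(g)/2-L(g)-o_P(\varepsilon^2).$$
On the sphere $\|g\|=\rho$ this is at least $(cA^2-CA-o_P(1))\varepsilon^2$. For large $A$, Observation 1 gives the first claim.

For $H\succeq0$ we have $\sqrt J\delta\langle X-\kappa I,H\rangle\le2J\langle H_0,H\rangle$, with equality at $H=H_0$. Also $\delta\|h\|\le\delta\rho=o(\varepsilon^2)$ inside the ball. Using (3) and (4) and completing the square, we obtain
$$G(\hat g)\ge J\|\hat H-H_0\|_F^2+c\|\hat h\|^2-J\|H_0\|_F^2-o_P(\varepsilon^2).$$

If $B=\infty$, the model $(M^*+H_0,\ \tau^*+\operatorname{tr}H_0)$ is feasible, and its perturbation is $q_{H_0}$. Since $\|H_0\|_2\le C\delta$ w.h.p., Lemmas 4 and 1 give
$$G(\hat g)\le G(q_{H_0})=D_N(q_{H_0})-2J\|H_0\|_F^2\le-J\|H_0\|_F^2+o_P(\varepsilon^2).$$
Together the two displays show that $\|\hat H-H_0\|_F$ and $\|\hat h\|$ are $o_P(\varepsilon)$. ∎

**Theorem 7.** *If $B=\infty$, $\lambda=0$ and $N\gg d^2$, then*
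$$\mathcal E(\hat M,\hat\tau)\sim\frac{d^2}{8N},\qquad \|\hat M-M^*\|_F^2\sim\frac{d^2}{8JN},\qquad \hat\tau-\tau^*\sim\frac2{3\pi}\sqrt{\frac{d^3}{JN}}.$$

*Proof.* We have $\int x_+^2f_{\rm sc}=1/2$, so Lemma 2 gives $\|H_0\|_F^2\sim\varepsilon^2/(8J)$. The first two claims now follow from Lemmas 6 and 1.

For every $\kappa\ge0$, Lemma 6 gives $\hat\mu=o_P(\varepsilon)$ and
$$|\operatorname{tr}(\hat\Delta-H_0)|\le\sqrt d\,\|\hat\Delta-H_0\|_F=o_P(d\delta).$$
Therefore
$$\hat\tau-\tau^*=\operatorname{tr}\hat\Delta-\hat\mu=\frac{d\delta}{2\sqrt J}\Big(\int(x-\kappa)_+f_{\rm sc}(x)\,dx+o_P(1)\Big). \tag{5}$$
At $\kappa=0$ the integral equals $4/(3\pi)$. ∎

ALP measure recovery by $\|\hat M-M^*\|_2+|\hat\tau-\tau^*|$. By Theorem 7 this error is asymptotic to $b$. Their experiments report the relative error of $\hat M/\hat\tau$ as an estimate of $M^*/\tau^*$. For $d^2\ll N\ll d^3$ that relative error tends to $1$, although the excess risk tends to $0$.

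### 4.3 Truncation to Low Rank

For $k\ge r$, let $T_k=\operatorname{tr}(\hat M-\hat M_k)$ be the discarded trace. Then $\hat g_k=\hat g-q_{\hat M-\hat M_k}-T_k$. By the Eckart–Young–Mirsky theorem, $\hat M_k$ is at least as close to $\hat M$ as $M^*$ is, in both the Frobenius and nuclear norms. Hence
$$\|\hat g_k+T_k\|\le2\|\hat g\|,\qquad T_k\le\|\hat\Delta\|_*. \tag{6}$$
For $\alpha\in[0,1/2)$, define $x_\alpha\in(0,2]$ and $\theta_\alpha\in(0,1]$ by
$$\int_{x_\alpha}^2f_{\rm sc}=\alpha,\qquad\theta_\alpha=1-(1-x_\alpha^2/4)^{3/2}.$$
In particular, $\theta_0=1$.

**Theorem 8.** *Let $B=\infty$, $\lambda=0$ and $N\gg d^2$. If $k\ge r$ and $k/d\to\alpha<1/2$, then*
$$\mathcal E(\hat M_k,\hat\tau)\sim\mathcal E(M^*,\tau^*+\theta_\alpha b).$$
*This tends to zero if and only if $N\gg d^3$, in which case*
$$\mathcal E(\hat M_k,\hat\tau)\sim\frac{2\theta_\alpha^2}{9\pi^2}\cdot\frac{d^3}N.$$
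*If $N\ll d^3$, then the excess risk tends to infinity and $P_z(\|z\|^2_{\hat M_k}\ge\hat\tau)\to0$, both in probability.*

*Proof.* By Lemma 6, $\|\hat M-\Lambda\oplus H_0\|_F=o_P(\varepsilon)$. By the Hoffman–Wielandt and Cauchy–Schwarz inequalities, the ordered eigenvalues of these two matrices differ by $o_P(\sqrt d\,\varepsilon)=o_P(b)$ in $\ell_1$.

W.h.p. the top $r$ eigenvalues of $\Lambda\oplus H_0$ are those of $\Lambda$. So, up to $o_P(b)$, the quantity $T_k$ is the sum of all but the top $k-r$ eigenvalues of $H_0$. Lemma 2 gives
$$T_k\sim\frac{d\delta}{2\sqrt J}\int_0^{x_\alpha}xf_{\rm sc}(x)\,dx=\theta_\alpha b.$$
By (6), $\|\hat g_k+\theta_\alpha b\|=o_P(b)$. Lemma 1 then gives all the claims about the risk.

Finally, $\|z\|^2_{\hat M_k}-\hat\tau$ differs from $s^*(z)-T_k$ by $O_P(\varepsilon)$ in $L^2$. If $N\ll d^3$, then $T_k\to\infty$, while the law of $s^*(z)$ stays fixed. ∎

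For bounded $k$, no other choice of a low-rank matrix avoids the $d^3$ cost while $\hat\tau$ is kept. If $M$ has rank at most $k$, with $k\ge1$, then
$$|t|\le\sqrt{k+r}\,\|\Delta\|_F+|\mu|\le\sqrt{k+r}\,\|g\|.$$
By Lemma 1,
$$\inf_{\operatorname{rank}M\le k}\mathcal E(M,\tau^*+t)\ge c\min\Big\{\frac{t^2}{k+r},\frac{|t|}{\sqrt{k+r}}\Big\}. \tag{7}$$

### 4.4 Bounded Threshold Case

A finite $B$ lowers the cost of prediction from $d^2$ samples to $d$. It leaves the cost of truncation unchanged.

**Theorem 9.** *Fix $B\in(\tau^*,\infty)$ and $k\ge r$. Let $\lambda=0$ and $N\gg d$, and put $b'=\min\{b,B-\tau^*\}$.*

1. *W.h.p. Problem (1) has a solution. Both $\|\hat M-M^*\|_F$ and $\mathcal E(\hat M,\hat\tau)$ tend to zero in probability.*
2. *If $N\ll d^3$, then $\hat\tau=B$ w.h.p.*
3. *We have $\hat\tau-\tau^*\sim b'$ and $\mathcal E(\hat M_k,\hat\tau)\sim\mathcal E(M^*,\tau^*+b')$.*

*Proof.* Fix $\rho\in(0,1)$. Every feasible $g$ with $\|g\|\le\rho$ satisfies
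$$\|\Delta\|_*\le\operatorname{tr}M+\operatorname{tr}M^*=t+\mu+2\operatorname{tr}\Lambda\le C.$$
So w.h.p. $L(g)\le C\delta$ on this set. By Lemmas 1 and 3, $G\ge c\rho^2-o_P(1)$ on its part with $\|g\|=\rho$. Since $\rho$ is arbitrary, Observation 1 gives existence and $\|\hat g\|=o_P(1)$. This proves part 1. It also gives, w.h.p.,
$$D_N(\hat g)\le L(\hat g)\le C\delta.$$

For part 2, suppose $\hat\tau<B$. Then $(\hat M+aX_+,\ \hat\tau+a\operatorname{tr}X_+)$ is feasible for small $a>0$. The derivative of the objective at $a=0$ is therefore nonnegative, which says that
$$\langle S,X_+\rangle\le P_N\big[\phi_z'(\hat g)\,q_{X_+}\big].$$
The left side equals $\sqrt J\delta\|X_+\|_F^2\sim\sqrt J\,d\delta/2$, so its square has order $d^3/N$. By Cauchy–Schwarz, (2) and Lemma 4, the square of the right side is at most
$$\tfrac12D_N(\hat g)\,P_Nq_{X_+}^2=O_P\Big(\delta\Big(d+\frac{d^3}N\Big)\Big)=\frac{d^3}N\cdot O_P\Big(\sqrt{\frac N{d^3}}+\sqrt{\frac dN}\Big).$$
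For $d\ll N\ll d^3$ this is $o_P(d^3/N)$. Hence $P(\hat\tau<B)\to0$.

For part 3, we may pass to subsequences and assume that either $N\le d^{5/2}$ throughout or $N>d^{5/2}$ throughout.

- If $N\le d^{5/2}$, then eventually $b'=B-\tau^*$. Parts 1 and 2 give $\hat\tau-\tau^*\sim b'$ and $\|\hat g\|=o_P(b')$.
- If $N>d^{5/2}$, then Lemma 6 gives $\|\hat g\|=O_P(\varepsilon)=o_P(b')$. Compare with the problem that has no upper bound on $\tau$. If one of its solutions has $\tau\le B$, then every solution of the bounded problem solves it too. Otherwise convexity forces $\hat\tau=B$. In both situations Theorem 7 gives $\hat\tau-\tau^*\sim b'$.

Finally, $\hat g_k+(\hat\tau-\tau^*)=z^\top(\hat M_k-M^*)z$. This matrix has rank at most $k+r$ and Frobenius norm at most $2\|\hat\Delta\|_F$. So the $L^2$ norm of the function is at most $2\sqrt{k+r+2}\,\|\hat\Delta\|_F=o_P(b')$. Lemma 1 finishes the proof. ∎

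### 4.5 Knowing or Penalizing the Threshold

**Theorem 10.** *Let $N\gg d$ and $\lambda=\kappa\sqrt{Jd/N}$.*

1. *Suppose that $\kappa>2$, or that $\kappa=0$ and $B=\tau^*$. Then w.h.p. Problem (1) has a solution, and*
$$\|\hat M-M^*\|_*+|\hat\tau-\tau^*|\le C\sqrt{\frac dN},\qquad\max_{r\le k\le d}\mathcal E(\hat M_k,\hat\tau)\le C\frac dN.$$
2. *If $\kappa<2$, $B=\infty$ and $N\gg d^2$, then w.h.p. $\hat\tau-\tau^*\ge cb$ and $\mathcal E(\hat M_r,\hat\tau)\ge c\min\{b,b^2\}$.*
3. *For every estimator, even one given $\Lambda$ and $\tau^*$, there is a rotation of $M^*$ under which its excess risk is at least $cd/N$ with probability at least $1/2$.*

Since $J<1/4$, the choice $\lambda=\sqrt{d/N}$ has $\kappa>2$ for every ground truth. It requires no knowledge of $r$, $\Lambda$ or $\tau^*$.

*Proof.* First let $\kappa>2$. By Lemma 2, w.h.p. $X-\kappa I\preceq-cI$. By (4), every feasible $g$ with $G(g)\le0$ then satisfies
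$$D_N(g)+c\delta\operatorname{tr}H\le C\delta\|g\|. \tag{8}$$
If instead $\kappa=0$ and $B=\tau^*$, then feasible models have $t\le0$. For them, $G(g)\le0$ implies the same inequality for the objective with $\kappa=3$. So (8) holds in this case too.

From (8),
$$\|\Delta\|_*\le\operatorname{tr}H+\sqrt{2r}\,\|\Delta\|_F\le C'\|g\|.$$
Let $\rho=A\delta$, and apply Lemmas 3 and 1 to the set $\{\|g\|=\rho,\ \|\Delta\|_*\le C'\rho\}$. W.h.p. $D_N\ge c\rho^2$ on this set. For a large constant $A$ this contradicts (8), so no feasible $g$ with $\|g\|=\rho$ has $G(g)\le0$.

Observation 1 now gives existence and $\|\hat g\|\le A\delta$. It follows that $\|\hat\Delta\|_*\le C\delta$ and $|\hat t|\le\|\hat\Delta\|_*+|\hat\mu|\le C\delta$. By (6), $\|\hat g_k\|\le C\delta$ for all $k\ge r$. Since $D(\hat g_k)\le\|\hat g_k\|^2/8$, part 1 follows.

Part 2 follows from (5) and (7), because the integral in (5) is positive for $\kappa<2$.

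Part 3 is a standard packing argument. Take $\Lambda$ diagonal. Choose $e^{cm}$ unit vectors $v_j\in\ker M^*$ with pairwise inner products in $[-\frac12,\frac12]$. For $a\le1/2$, form $M_j$ from $M^*$ by replacing its eigenvector $e_1$ with $\sqrt{1-a^2}\,e_1+av_j$.

The $M_j$ have equal traces, and their pairwise Frobenius distances lie in $[ca,Ca]$. By (2), the Kullback–Leibler divergence between any two of the sample laws is at most $CNa^2$. Take $a^2=c'd/N$ with $c'$ small. By Fano's inequality, under some $M_j$ the estimator has Frobenius error at least $ca/2$ with probability at least $1/2$. Lemma 1 applies to each $M_j$ by rotation invariance, and converts this error into excess risk. ∎

### 4.6 Other Units and Bounded Support

ALP observe that an invertible linear change of the data transforms $\hat M$ accordingly and leaves $\hat\tau$ unchanged. The penalty $\lambda\tau$ preserves this invariance, whereas a penalty on $\operatorname{tr}M$ does not. So our conclusions about existence, $\hat\tau$ and $\mathcal E(\hat M,\hat\tau)$ hold for $z\sim\mathcal N(0,\Sigma)$ with any unknown nonsingular $\Sigma$. Here $\Lambda$ carries the nonzero eigenvalues of $\Sigma^{1/2}M^*\Sigma^{1/2}$. Rank is invariant too, so (7) gives the $d^3$ lower bound for truncation to fixed rank under every such $\Sigma$.

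ALP assume $\|z\|^2\le F$. To meet this assumption, condition the Gaussian on that event, with $F$ chosen so that $NP(\|z\|^2>F)\to0$. For polynomial $N$, the choice $F=4d$ works. The conditioned and unconditioned samples can be coupled to agree w.h.p. Moreover, (2) and hypercontractivity give
$$\mathbb E\big[\phi_z(g)\mathbf 1_{\{\|z\|^2>F\}}\big]\le C\min\{\|g\|^2,\|g\|\}\,P(\|z\|^2>F)^{1/2}.$$
By Lemma 1, conditioning changes all excess risks by a uniform factor $1+o(1)$. The conditioned density is also bounded below on the unit ball.

A further constraint $\|M\|_2\le\beta$, with fixed $\beta>\|M^*\|_2$, is inactive w.h.p. in Theorems 7–10, since $\|\hat M-M^*\|_F\to0$. Thus Theorem 9 gives a lower bound within all the assumptions of ALP.

## 5 Related Work

### 5.1 Linear DML

ALP bound the truncation loss by an estimation term plus a multiple of $F\gamma$, where $\gamma$ is the largest discarded eigenvalue. Our results are consistent with this. They show that a loss of this kind occurs for the learned matrix on benign data.

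Verma and Branson (2015) give upper and lower sample bounds for norm-bounded metrics. Jain et al. (2017) learn low-rank metrics from triplets under a nuclear norm constraint, with sample size nearly linear in the dimension. Triplet comparisons involve no threshold, so the drift studied here does not arise for them.

### 5.2 Regularization by the p.s.d. Constraint

Candès and Li (2014) and Demanet and Hand (2014) showed that the p.s.d. constraint can replace trace minimization in phase retrieval. Slawski et al. (2015), Kabanava et al. (2016) and Roddenberry et al. (2020) extended this to higher rank. Slawski et al. also point out that the effect depends on the design.

The mechanism behind the case $B=\tau^*$ of Theorem 10 comes from these works. The step from (8) to an error bound follows Negahban et al. (2012). The rate $d/N$ is the usual one for rank-one measurements (Cai and Zhang, 2015), and we claim no novelty for part 3 of that theorem.

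### 5.3 Constrained and High-Dimensional Likelihood

In fixed dimension, a maximum likelihood estimator at a boundary point is asymptotically the projection of a Gaussian onto a cone (Chernoff, 1954; Self and Liang, 1987). Scholten and Blume-Kohout (2018) combine this picture with the semicircle law in quantum tomography, where the trace is fixed. Lemma 6 justifies the projection as soon as $N$ exceeds the number of parameters by a diverging factor. This is what gives access to the range $N\ll d^3$.

Erba et al. (2025) obtain shifted positive-part spectra for trace-penalized least squares over the p.s.d. cone, with $N$ proportional to $d^2$ and no learned threshold. Candès and Sur (2020) find the existence threshold for Logistic regression with Gaussian features. Our features $zz^\top$ are not Gaussian, and Theorem 5 rests on ellipsoid fitting instead.

To our knowledge, the following are new:

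- the formula for the bias of the learned threshold, and its saturation at $B$;
- the $d^3$ sample cost of truncation, with its exact constant;
- the unit-invariant penalty on the threshold, and its critical value.

## 6 Conclusion and Discussion

On Gaussian data, the dimension dependence in the recovery and truncation guarantees for the estimator of ALP can be brought down to $d^3$ and no further. Truncating to the true rank while keeping $\hat\tau$ makes the excess risk worse, by a factor asymptotic to $16d/(9\pi^2)$ when $N\gg d^3$. The obstacle is specific to the estimator. Adding $\sqrt{d/N}\,\tau$ to the objective keeps it convex and invariant to units, and makes truncation minimax optimal up to constants.

### 6.1 Limitations

We assume Gaussian data and correctly specified Logistic noise. The rank and signal strength are fixed as $d$ grows, and we do not track the dependence of $c$ and $C$ on them. For $B=\infty$, we do not analyze the range where $N/d^2$ stays bounded above $c_0$, so the exact existence threshold is not determined. The critical case $\kappa=2$ is also left open. The results are asymptotic, and we report no experiments.

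## Appendix A. Proof of Lemma 2

**Part 1.** For a unit vector $x$, the variable $\xi((x^\top z)^2-1)$ is centered, and its subexponential norm is bounded by an absolute constant. Apply Bernstein's inequality on a $1/4$-net of the sphere of size $9^d$ (Vershynin, 2018). For $s\ge0$ this gives
$$P\Big(\|S\|_2>C\Big[\sqrt{\tfrac{d+s}N}+\tfrac{d+s}N\Big]\Big)\le2e^{-s}. \tag{9}$$
Take $s=d$, and note that $\bar\xi=O_P(N^{-1/2})$. The same bound (9) holds with independent random signs in place of the $\xi_i$.

For the remaining parts, condition on all $(u_i,\ell_i)$. The $\xi_i$ are then fixed, and the $v_i$ remain independent standard Gaussian vectors. Put $a_i=\xi_i/(\sum_j\xi_j^2)^{1/2}$ and $a_{\max}=\max_i|a_i|$. Since $P_N\xi^2\to J$, we may assume $a_{\max}\le C/\sqrt N$, so $a_{\max}\sqrt m\to0$. Moreover, $X$ is a $1+o_P(1)$ multiple of
$$X'=m^{-1/2}\sum_ia_i(v_iv_i^\top-I).$$

**Part 2.** We use Lindeberg replacement for the resolvent, as in Chatterjee (2006). Let $Z_i$ be independent symmetric Gaussian matrices whose upper triangular entries are independent and centered, with variance $1$ off the diagonal and $2$ on it. Their first two moments match those of $v_iv_i^\top-I$. Also, $m^{-1/2}\sum_ia_iZ_i$ obeys Wigner's semicircle law.

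Fix a nonreal $\zeta$, let $s_{\rm sc}$ be the Stieltjes transform of $f_{\rm sc}$, and set
$$\Psi(Y)=\big|m^{-1}\operatorname{tr}(Y-\zeta)^{-1}-s_{\rm sc}(\zeta)\big|^2.$$
For $j\le3$, Hölder's inequality for traces bounds the $j$th derivative of $m^{-1}\operatorname{tr}(Y-\zeta)^{-1}$ in a symmetric direction $E$ by $C_\zeta(m^{-1}\operatorname{tr}|E|^3)^{j/3}$. So the third derivative of $\Psi$ is at most $C_\zeta m^{-1}\operatorname{tr}|E|^3$ in absolute value.

Both $\mathbb E\operatorname{tr}|v_iv_i^\top-I|^3$ and $\mathbb E\operatorname{tr}|Z_i|^3$ are $O(m^3)$. By Taylor's formula, replacing the summands one at a time changes $\mathbb E\Psi$ by at most
$$C_\zeta\sum_i|a_i|^3\,m^{-3/2}\,m^{-1}\,m^3\le C_\zeta a_{\max}\sqrt m\to0.$$
Hence $\mathbb E\Psi(X')\to0$, and the spectral distribution converges in probability to the semicircle law. Part 1 extends the convergence to all continuous test functions.

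**Part 3.** Let $V$ be the $N\times m$ matrix with rows $v_i^\top$. Let $\omega\in\mathbb R^N$, $\omega'\in\mathbb R^m$ and $\omega_0\in\mathbb R$ be standard Gaussian, independent of each other and of $V$. For unit vectors $x\in\mathbb R^m$ and $p\in\mathbb R^N$, compare the Gaussian processes
$$p^\top Vx+\omega_0\qquad\text{and}\qquad p^\top\omega+x^\top\omega'.$$
Their covariances differ by $(1-p^\top p')(1-x^\top x')\ge0$, which vanishes when $x=x'$.

Let $\mathcal Y\subset\mathbb R^N$ be closed. Subtract $p^\top y$ from both processes, maximize over $p$, and minimize over $x$ and $y\in\mathcal Y$. Gordon's (1985) min–max comparison inequality gives, for every $s$,
$$P\Big(\min_{\|x\|=1}\operatorname{dist}(Vx,\mathcal Y)+\omega_0\ge s\Big)\ge P\big(\operatorname{dist}(\omega,\mathcal Y)-\|\omega'\|\ge s\big). \tag{10}$$
Montanari and Zhou (2022) use Gordon's inequality in a similar way for projection pursuit.

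Fix $\eta>0$ and take $\mathcal Y=\{y:\sum_ia_i(y_i^2-1)\ge(2+3\eta)\sqrt m\}$. Uniformly over $\|e\|\le(1+\eta)\sqrt m$,
$$\sum_ia_i\big((\omega_i+e_i)^2-1\big)\le\sum_ia_i(\omega_i^2-1)+2\|e\|\Big(\sum_ia_i^2\omega_i^2\Big)^{1/2}+a_{\max}\|e\|^2.$$
The first sum is centered with variance $2$. The sum $\sum_ia_i^2\omega_i^2$ has mean $1$ and variance at most $2a_{\max}^2$. So the right side is at most $(2+2\eta+o_P(1))\sqrt m$, and w.h.p. $\operatorname{dist}(\omega,\mathcal Y)\ge(1+\eta)\sqrt m$.

Take $s=\eta\sqrt m/2$ in (10). Its right side tends to one, and $\omega_0<s$ w.h.p. Thus w.h.p. no unit vector $x$ has $Vx\in\mathcal Y$. Equivalently, the largest eigenvalue of $X'$ is below $2+3\eta$. ∎

## Appendix B. Uniform Comparison of $D_N$ and $D$

For $a>0$, let $\phi_z^a(x)$ be $\phi_z$ evaluated at the point of $[-a,a]$ nearest to $x$. By (2), this function vanishes at $0$, is $(a/4)$-Lipschitz, and satisfies
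$$0\le\phi_z(x)-\phi_z^a(x)\le\tfrac18x^2\mathbf 1_{\{|x|>a\}}. \tag{11}$$
Let $\mathfrak R(\mathcal G)=\mathbb E\sup_{\mathcal G}|\frac1N\sum_i\chi_ig(z_i)|$, where the $\chi_i$ are independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_{\mathcal G}\big|P_N\phi_z^a(g)-\mathbb E\phi_z^a(g)\big|\le a\,\mathfrak R(\mathcal G). \tag{12}$$

Suppose $\|g\|\le\rho$ on $\mathcal G$. The perturbations form a space of dimension at most $d^2$, so expanding in an orthonormal basis gives $\mathfrak R(\mathcal G)\le\rho\varepsilon$. For $N\ge d$, integrating (9) also gives
$$\mathfrak R(\mathcal G)\le C\delta\sup_{\mathcal G}\|\Delta\|_*+\rho/\sqrt N.$$

**Proof of Lemma 3.** Under either hypothesis, $\mathfrak R(\mathcal G)=o(\rho)$. Take $a=K\rho$. By (11), (12) and $\mathbb Eg^4\le81\rho^4$,
$$\mathbb E\sup_{\mathcal G}(D-D_N)_+\le11\rho^2/K^2+K\rho\,\mathfrak R(\mathcal G).$$
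Divide by $\rho^2$, let $d\to\infty$, and then let $K\to\infty$. ∎

**Proof of Lemma 4.** We first show that, for every $K\ge0$,
$$\mathbb E\sup_{\|H\|_2\le1}P_N\big(|q_H|-K\sqrt d\big)_+^2\le Cd\,\big(e^{-cK^2}+d^2/N+e^{-cd}\big). \tag{13}$$
Since $|q_H|\le\|z\|^2+d$, the samples with $\|z\|^2>4d$ contribute at most $Cde^{-cd}$ in expectation. For the other samples, define
$$Y_H(z)=\big(|q_H(z)|/\sqrt d-K\big)_+^2\,\mathbf 1_{\{\|z\|^2\le4d\}}.$$
This is convex in $H$. The spectral unit ball lies in the convex hull of a set $\mathcal H$ of at most $5^{d^2}$ symmetric matrices of norm at most $2$, obtained by doubling a $1/2$-net. So it suffices to bound the maximum over $\mathcal H$.

For $H\in\mathcal H$, Bernstein's inequality gives
$$P(|q_H|>s\sqrt d)\le2\exp(-c\min\{s^2,s\sqrt d\}).$$
On the event $\|z\|^2\le4d$ we have $|q_H|\le10d$, so only $s\le10\sqrt d$ matters. Consequently $P(Y_H>y)\le2e^{-c'K^2}e^{-c'y}$, and so $\mathbb Ee^{c'Y_H/2}\le1+2e^{-c'K^2}$. Jensen's inequality now yields
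$$\mathbb E\max_{\mathcal H}P_NY_H\le\frac2{c'N}\big(d^2\log5+2Ne^{-c'K^2}\big).$$
This proves (13). Taking $K=0$ gives part 1.

For part 2, take $a=2KA\varepsilon$ and use $x^2\mathbf 1_{\{|x|>a\}}\le4(|x|-a/2)_+^2$. When $\|H\|_2\le A\delta$, we have $\|q_H\|\le\sqrt2A\varepsilon$. Applying (11) and (12), and then (13) to $H/(A\delta)$, we obtain
$$\mathbb E\sup_{\|H\|_2\le A\delta}\big(D_N(q_H)-D(q_H)\big)_+\le CA^2\varepsilon^2\big(K\varepsilon+e^{-cK^2}+\varepsilon^2+e^{-cd}\big).$$
Divide by $\varepsilon^2$, let $d\to\infty$, and then let $K\to\infty$. ∎
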